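\documentclass[11pt]{amsart}
\usepackage{amssymb,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Divisible evidence]{The sure-thing principle and expected utility\\ when evidence is divisible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A \emph{plan} specifies which of finitely many alternatives an agent chooses in each evidential state. Borhani and Green showed that the sure-thing principle makes a plan rationalizable by conditional expected utility on a countably branching tree of evidential states, but not in general. Two kinds of \emph{divisible} evidence are studied here: any finite evidential structure compounded with an atomless signal, and the closed subspaces of a separable, infinite-dimensional Hilbert space. Plans are assumed to be continuous, and each alternative is assumed to be the sole choice somewhere. No preference ordering or lottery is assumed. The sure-thing principle is then equivalent to choice by pairwise comparisons that are countably additive in the evidence. With two alternatives it is equivalent to maximization of conditional, state-dependent expected utility, with Born-rule likelihoods in the Hilbert case. With three alternatives its strict form is equivalent to such maximization. Both bounds are sharp. For any finite number of alternatives, a multilateral form of the principle is necessary and sufficient. The main step is a necklace-splitting argument.
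\end{abstract}

\maketitle

\section{Introduction}

Much of the appeal of Bayesian decision theory rests on the sure-thing principle: an agent who would make the same choice however a question were answered should make that choice without waiting for the answer. But the theorem of \citet{Savage} uses far more than this. It supposes a complete ordering of all the acts that can be assembled from events and consequences. Someone who watches a physician choose among three treatments, for patients about whom various things are known, observes no such ordering.

\citet{BG} asked what the principle accomplishes in the latter situation. They take as primitive a partially ordered set of \emph{evidential states} (\emph{e-states}) and a \emph{plan} that assigns a choice to each e-state. If the e-states form a countably branching tree, then a version of the principle characterizes the plans that maximize subjective conditional expected utility (SCEU). In general, none of the three versions that they formulate does so. In a tree, any two e-states are either nested or incompatible. The positive result therefore does not reach an agent whose possible pieces of evidence overlap, even if they form a Boolean algebra.\footnote{\citet{Green} constructs patterns of choice that are rationalizable within each decision protocol, but not across protocols.}

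Two questions are taken up here. (a) Are there structures of overlapping evidence on which the sure-thing principle forces a plan to be Bayesian? (b) Where it falls short on those structures, what principle is missing?

Section \ref{sec:evidence} defines two kinds of \emph{divisible} evidential structure. A \emph{classical} one is obtained by compounding an arbitrary finite evidential structure with an atomless signal. The events of an atomless probability space are the simplest case. A \emph{quantum} one consists of the nonzero closed subspaces of a separable, infinite-dimensional Hilbert space, with orthogonal decompositions serving as partitions. Section \ref{sec:choice} defines plans on these structures. There are finitely many alternatives, ties are allowed, and each alternative is the sole choice somewhere. A plan is \emph{continuous} if each alternative is chosen at exactly those e-states that are limits of e-states where it is the sole choice.

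Question (a) is answered in section \ref{sec:pairwise}. By theorem \ref{thm:pair}, a continuous plan on divisible evidence obeys the sure-thing principle if, and only if, it is generated by pairwise comparisons, each given by a signed measure or a trace-class operator. With two alternatives, this is SCEU maximization. In particular, a continuous yes-or-no plan on a quantum structure obeys the principle exactly when it is a likelihood-ratio test between two density operators. Gleason's theorem is not used.

The difficulty is that the principle speaks only of mutually exclusive e-states, while an additive representation constrains overlapping ones. One would like to replace overlapping e-states by small, exclusive, representative samples of them. But there are not yet any beliefs with respect to which a sample could be representative. A theorem of Borsuk--Ulam type supplies samples that are representative with respect to the plan itself.

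Question (b) is answered in section \ref{sec:sceu}. By theorem \ref{thm:sceu}, a continuous plan on divisible evidence is SCEU rational if, and only if, it satisfies \emph{multilateral-dominance consistency}. This condition forbids the pattern that appears in Borhani and Green's four-alternative counterexample. With three alternatives, the strict form of the sure-thing principle is already enough. Examples show that the numbers two and three are sharp, and that neither divisibility nor continuity can simply be dropped. Section \ref{sec:remarks} discusses antecedent research and draws a consequence for finite structures.

As in Borhani and Green's theory, utility may depend on the state, so probabilities are not identified separately from utilities. Subject to that qualification, the results show that Boolean structure is neither necessary nor sufficient for the sure-thing principle to have Bayesian consequences.

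\section{Evidence}\label{sec:evidence}

\subsection{Two kinds of divisible evidential structure}

An \emph{evidential structure} (\emph{e-structure}) is a set partially ordered by ``weakly more specific than.'' It has a least specific element, the root. It is also separative: if $x$ is not weakly more specific than $y$, then some refinement of $x$ has no refinement in common with $y$. By \citet[proposition 1]{BG}, a finite e-structure can be identified with a family $\F$ of nonempty subsets of a finite set $\Lambda$, ordered by inclusion, that contains $\Lambda$ and every singleton. The case $|\Lambda|=1$ is admitted here.

Let $(\Theta,\nu)$ be an atomless probability space, whose points are the values of a signal. Give $\Omega=\Lambda\times\Theta$ the product $\mu$ of the uniform measure and $\nu$, and identify events that differ by a null set. The \emph{classical divisible structure} over $\F$ is
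\begin{equation}\label{eq:classical}
\X=\bigl\{x\subseteq\Omega \bigm| \mu(x)>0,\ \{\lambda\mid(\lambda,\theta)\in x\}\in\F\cup\{\emptyset\}\text{ for almost all }\theta\bigr\}.
\end{equation}
For instance, if $B_1$ and $B_2$ are disjoint, the e-state $(F_1\times B_1)\cup(F_2\times B_2)$ says that either the signal is in $B_1$ and $F_1$ holds, or it is in $B_2$ and $F_2$ holds. If $|\Lambda|=1$, then $\X$ consists of all non-null events. If $\F$ is not closed under unions, then neither is $\X$. Only the null sets of $\nu$ matter. It is not the agent's belief, and the signal is not assumed to be irrelevant to the decision.

Let $H$ be a separable, infinite-dimensional, real or complex Hilbert space. The \emph{quantum divisible structure} on $H$ is
\begin{equation}\label{eq:quantum}
\X=\{x\mid x\text{ is a nonzero closed subspace of }H\}.
\end{equation}

Both are e-structures under inclusion. To verify separativeness when $x\not\subseteq y$, take a non-null set $(x\setminus y)\cap(\{\lambda\}\times\Theta)$ in the first case, and a line in $x$ but not in $y$ in the second. \emph{Divisible} will mean of the form \eqref{eq:classical} or \eqref{eq:quantum}, and $\X$ is divisible unless the contrary is stated.

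Identify an event with its indicator function, and a subspace with its orthogonal projection. A finite list of e-states is \emph{exclusive} if $x_ix_j=0$ whenever $i\ne j$. This holds exactly when $\sum_i x_i$ is again an indicator or a projection. The list is a \emph{partition} of the e-state $x$ if $\sum_i x_i=x$.\footnote{In the classical case, exclusiveness is incompatibility in Borhani and Green's sense. In the quantum case it is orthogonality, which is stronger than incompatibility and is an additional primitive. The parts of a partition are then alternative outcomes of one measurement.}

\subsection{Valuations and nearness of e-states}

Let $M$ be the real space $L^\infty(\mu)$, or the space of bounded self-adjoint operators on $H$. Let $M_+$ be its positive cone. A \emph{valuation} is a functional on $M$ of the form
\begin{equation}\label{eq:val}
U(f)=\int uf\,d\mu \qquad\text{or}\qquad U(f)=\tr(uf),
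\end{equation}
where $u$ is integrable, or is self-adjoint and of trace class. Give $M$ the weakest topology in which all valuations are continuous, and give $\X$ the relative topology.

Write $\mu(f)$ for $\int f\,d\mu$ in the classical case. In the quantum case put $\mu(f)=\tr(\rho f)$ for a fixed injective density operator $\rho$. On $\X\cup\{0\}$ the topology is induced by the metric
\[
d(x,y)=\mu\bigl((x-y)^2\bigr)^{1/2}=\bigl(\mu(x)+\mu(y)-\mu(xy+yx)\bigr)^{1/2}.
\]
It is convergence in measure, or strong operator convergence.

In the classical case, for $B\subseteq\Theta$, let $x[B,z]$ agree with $z$ on $\Lambda\times B$ and with $x$ elsewhere. The set $\X\cup\{0\}$ is closed under this operation. The following form of Lyapunov's theorem is due to \citet{DWW}. Given finitely many integrable functions $h$ on $\Theta$, and measurable functions $g_1,\dots,g_N\ge0$ with sum at most $1$, there are disjoint sets $B_i$ such that $\int_{B_i}h\,d\nu=\int g_ih\,d\nu$ for every $i$ and every given $h$.

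In the quantum case, $V$ always denotes a nonzero finite-dimensional subspace, and $\Pi_V$ its projection. The \emph{compression} of $f$ to $V$ is $\Pi_Vf\Pi_V$, regarded as an operator on $V$. On the unit ball of $M$, a basic neighborhood of $f$ consists of the operators whose compressions to some fixed $V$ are near that of $f$. If $0\le F\le I$ on $V$, and $V'\subseteq V^\perp$ is a copy of $V$, then the dilations \citep{Halmos}
\begin{equation}\label{eq:dilate}
P^{\pm}(F,V')=\begin{pmatrix}F&\pm\sqrt{F-F^2}\\ \pm\sqrt{F-F^2}&I-F\end{pmatrix}
\quad\text{on }V\oplus V'
\end{equation}
are nonzero finite-rank projections whose compression to $V$ is $F$.

\begin{lemma}\label{lem:mix}
If $x,y\in\X$ and $0<t<1$, then every neighborhood of $(1-t)x+ty$ in $M$ contains an e-state.
\end{lemma}

\begin{proof}
In the classical case, take finitely many valuations, including $\mu$. Lyapunov's theorem gives a set $B$ such that they have the same values at $x[B,y]$ as at $(1-t)x+ty$. In the quantum case, apply \eqref{eq:dilate} to the compression of $(1-t)x+ty$ to a large $V$.
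\end{proof}

The next lemma gives exact values, which are needed for the analysis of ties.

\begin{lemma}\label{lem:realize}
Let $T\colon M\to\R^n$ be a surjection whose coordinates are valuations, and let $K$ be the interior of the convex cone $T(M_+)$. For any $k_1,\dots,k_r\in K$, there are $\gamma>0$ and exclusive e-states $z_1,\dots,z_r$ such that $Tz_j=\gamma k_j$ for all $j$, and the sum of every nonempty sublist is an e-state.
\end{lemma}

\begin{proof}
In the classical case, $k_j-\epsilon T1\in T(M_+)$ for small $\epsilon>0$, so $k_j=Tf_j$ with $f_j\ge\epsilon$. Choose $\gamma$ so that the functions $\gamma f_j(\lambda,\cdot)$, over all $j$ and $\lambda$, have sum at most $1$. Apply Lyapunov's theorem to them, taking as integrands the constant $1$ and the sections of the densities of $T$. This gives disjoint, non-null sets $B_{j\lambda}$. Put $z_j=\bigcup_\lambda\{\lambda\}\times B_{j\lambda}$. Any sum of these events has at most one point in each section, so it is an e-state.

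In the quantum case, the images of the positive finite-rank operators form a convex cone that is dense in $T(M_+)$, and that therefore contains $K$. Surround each $k_j$ by a simplex in $K$, and choose $V$ to support positive preimages of all the vertices. Then $T$ has a linear right inverse $R$ with values in the self-adjoint operators on $V$, and $k_j=TF_j$ with $F_j$ positive definite on $V$. Choose a small closed ball $\mathcal B$ about $0$ in $(\R^n)^r$, and $\gamma>0$, such that for all $h\in\mathcal B$,
\[
F_j(h)=F_j+Rh_j\ge0\qquad\text{and}\qquad\gamma\sum_jF_j(h)\le I.
\]
Define $S_h\colon V^r\to V$ by $S_h(v_1,\dots,v_r)=\sum_j(\gamma F_j(h))^{1/2}v_j$. It is a contraction, since $S_hS_h^*=\gamma\sum_jF_j(h)$. Let $W\supseteq V$ be finite-dimensional, and let $J$ embed $V^r$ isometrically in $W^\perp$. Then $S_h+J(I-S_h^*S_h)^{1/2}$ is an isometry. The images of the $r$ summands of $V^r$ are exclusive e-states $z_j(h)$, continuous in $h$, whose compressions to $W$ are $\gamma F_j(h)$.

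For trace-class $u$, the operator $\Pi_Wu\Pi_W$ tends to $u$ in trace norm as $W$ grows. So, for large $W$, the continuous map
\[
h\longmapsto\bigl(k_j+h_j-\gamma^{-1}Tz_j(h)\bigr)_{j\le r}
\]
takes $\mathcal B$ into itself. At a fixed point, which exists by Brouwer's theorem, $Tz_j(h)=\gamma k_j$ for all $j$.
\end{proof}

\section{Evidence-based choice}\label{sec:choice}

\subsection{Plans, continuity, and SCEU rationality}

Let $A$ be a finite set of at least two alternatives. A \emph{plan} assigns a nonempty set $\zeta(x)\subseteq A$ to each e-state.\footnote{Borhani and Green's plans are single-valued. Ties are admitted here because divisible evidence can pass gradually from favoring one alternative to favoring another.} It is assumed throughout that
\begin{equation}\label{eq:standing}
D_a=\{x\mid\zeta(x)=\{a\}\}\text{ is nonempty for every }a\in A.
\end{equation}
The plan is \emph{continuous} if, for every $a$,
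\begin{equation}\label{eq:cont}
\{x\mid a\in\zeta(x)\}\text{ is the closure of }D_a\text{ in }\X.
\end{equation}
This says two things. Choices persist in the limit, and a tie can be broken in favor of any tied alternative by a slight change of evidence. It implies that each $D_a$ is open.

The plan is \emph{SCEU rational} if there are valuations $U_a$ such that
\begin{equation}\label{eq:sceu}
\zeta(x)=\operatorname*{arg\,max}_{a\in A}U_a(x)\qquad\text{for all }x\in\X.
\end{equation}
To justify the name, let $u_a$ represent $U_a$ as in \eqref{eq:val}. In the classical case, let $s=1+\sum_a|u_a|$, and let the prior have density proportional to $s$. Then \eqref{eq:sceu} prescribes maximizing the conditional expectation, given $x$, of the bounded state-contingent utility $u_a/s$. This is Borhani and Green's criterion, with ties allowed.

In the quantum case, write $u_a=\sum_{h=1}^Nw(a,h)\rho_h$, where the $\rho_h$ are density operators and one of them is injective. Regard $h$ as an unknown hypothesis with a uniform prior, and $w(a,h)$ as a utility. Under hypothesis $h$, the Born rule gives evidence $x$ the likelihood $\tr(\rho_hx)$. By Bayes' rule, the conditional expected utility of $a$ is $U_a(x)/\sum_h\tr(\rho_hx)$. So \eqref{eq:sceu} is Bayesian choice in the sense of quantum statistics \citep{Helstrom}. It does not assert an embedding of the subspaces in a classical sample space.

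\subsection{Three dominance principles}

A plan is \emph{partition-dominance} (\emph{PD}) \emph{consistent} if, for every partition $x_1,\dots,x_m$ of an e-state $x$,
\begin{equation}\label{eq:PD}
\zeta(x_1)=\dots=\zeta(x_m)\implies\zeta(x)=\zeta(x_1).
\end{equation}
This is Borhani and Green's condition of that name, with choice sets in place of single choices. It is what ``the sure-thing principle'' means in this article.

A plan is \emph{strict-dominance} (\emph{SD}) \emph{consistent} if, for every such partition,
\begin{equation}\label{eq:SD}
\textstyle\bigcap_i\zeta(x_i)\ne\emptyset\implies\zeta(x)=\bigcap_i\zeta(x_i).
\end{equation}
This strict form of the principle says that, when some alternative is acceptable in every part, an alternative rejected in some part is rejected overall. The two conditions coincide for single-valued plans.

An \emph{exchange} is a finite list of triples $(x_i,a_i,b_i)\in\X\times A\times A$ such that, for every alternative $c$,
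\begin{equation}\label{eq:exchange}
\langle x_i\mid a_i=c\rangle\text{ and }\langle x_i\mid b_i=c\rangle\text{ are exclusive lists with the same sum.}
\end{equation}
Read a triple as giving up $a_i$ for $b_i$ in the event $x_i$. Condition \eqref{eq:exchange} says that each alternative is given up exactly where it is received, so that the exchange as a whole changes nothing. A plan is \emph{multilateral-dominance} (\emph{MD}) \emph{consistent} if, for every exchange,
\begin{equation}\label{eq:MD}
[\forall i\ a_i\in\zeta(x_i)]\implies[\forall i\ b_i\in\zeta(x_i)].
\end{equation}

Example 4 of \citet{BG} violates this condition. It has leaves $z_i$ and e-states $x_i=z_{i+1}+z_{i+2}$, for $i$ modulo $4$, and $a_i$ alone is chosen at both $z_i$ and $x_i$. The triples $(x_i,a_i,a_{i+1})$ and $(z_i,a_i,a_{i+2})$ form an exchange, since $a_i$ is both given up and received on $z_i+z_{i+1}+z_{i+2}$.

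\begin{lemma}\label{lem:easy}
An SCEU-rational plan is continuous and MD consistent. MD consistency implies SD consistency, which implies PD consistency.
\end{lemma}

\begin{proof}
Assume \eqref{eq:sceu}. The set where $a$ is chosen is closed. If $a\in\zeta(x)$ and $y\in D_a$, then $a$ is the unique maximizer at $(1-t)x+ty$. By lemma \ref{lem:mix}, letting $t\to0$, $x$ is a limit of members of $D_a$. So the plan is continuous. For an exchange, $\sum_i[U_{a_i}(x_i)-U_{b_i}(x_i)]=0$. If no term is negative then all vanish, which gives \eqref{eq:MD}.

Now assume MD consistency. Let the $x_i$ partition $x$, let $a\in\bigcap_i\zeta(x_i)$, and let $b\in\zeta(x)$. Then $a\in\zeta(x)$ and $b\in\bigcap_i\zeta(x_i)$. This is trivial if $a=b$. Otherwise it follows from the exchange consisting of $(x,b,a)$ and the triples $(x_i,a,b)$. Thus \eqref{eq:SD} holds, and \eqref{eq:PD} is a special case of it.
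\end{proof}

\section{Representability by pairwise comparisons}\label{sec:pairwise}

\subsection{PD consistency characterizes additive comparison}

\begin{theorem}\label{thm:pair}
Let $\X$ be divisible, let $A$ be finite, and let the plan $\zeta$ satisfy \eqref{eq:standing}. Then $\zeta$ is continuous and PD consistent if, and only if, there are nonzero valuations $U_{ab}=-U_{ba}$, for $a\ne b$, such that
\begin{equation}\label{eq:pair}
\zeta(x)=\{a\mid U_{ab}(x)\ge0\text{ for all }b\ne a\}\qquad\text{for all }x\in\X.
\end{equation}
\end{theorem}

The proof occupies the rest of this section. Lemmas \ref{lem:fair} and \ref{lem:sample} construct the representative samples described in the introduction. Lemma \ref{lem:cancel} uses them to derive a cancellation condition, and lemma \ref{lem:separate} converts that condition into a valuation. Lemma \ref{lem:strict} deals with ties.

\subsection{Continuous, PD-consistent plans satisfy cancellation}

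In the quantum case, let $\Theta$ be $[0,1]$ with Lebesgue measure $\nu$. For a prime $p$, a \emph{coloring} is a measurable function $\chi\colon\Theta\to\Z_p$. The distance between two colorings is the measure of the set where they differ. The group $\Z_p$ acts by $\chi\mapsto\chi+g$.

The first lemma is the topological step in the necklace-splitting theorem of \citet{Alon}. It rests on the following case of a theorem of \citet{Dold}, for which see also \citet[chapter 6]{Matousek}. Suppose that $\Z_p$ acts freely on an $N$-connected finite simplicial complex, and freely and orthogonally on a sphere of dimension at most $N$. Then there is no continuous equivariant map from the complex to the sphere.

\begin{lemma}\label{lem:fair}
If $\phi$ maps colorings continuously to $\R^q$, then there is a coloring $\chi$ for which $\phi(\chi+g)$ is independent of $g\in\Z_p$.
\end{lemma}

\begin{proof}
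Let $N=q(p-1)$. The join of $N+2$ copies of $\Z_p$ is $N$-connected, and $\Z_p$ acts freely on it. A point of the join consists of weights $t_0,\dots,t_{N+1}\ge0$ with sum $1$, and a color for each positive weight. Cut $[0,1]$ into consecutive intervals having these lengths and colors. Pull the result back to $\Theta$ by a fixed, uniformly distributed random variable. This maps the join continuously and equivariantly to the colorings.

If the lemma were false, we could subtract the mean from the list $(\phi(\chi+g))_{g\in\Z_p}$ and normalize. That would map the join equivariantly to the unit sphere of $\{(v_g)\in(\R^q)^p\mid\sum_gv_g=0\}$. This sphere has dimension $N-1$, and cyclic shifts act freely on it because $p$ is prime. Dold's theorem would be contradicted.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $w_1,\dots,w_r$ be e-states, of finite rank in the quantum case, such that $\sum_{i\le m}w_i=\sum_{i>m}w_i$ for some $1\le m<r$. Let $N_i$ be a neighborhood of $w_i$ in $\X$. There are a prime $p$ and continuous maps $\chi\mapsto w_i(\chi)\in\X\cup\{0\}$ such that, for every coloring $\chi$,
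\begin{gather}
\sum_{g\in\Z_p}w_i(\chi+g)\in N_i\quad\text{for every }i,\label{eq:orbit}\\
\sum_{i\le m}w_i(\chi)=\sum_{i>m}w_i(\chi)\in\X\cup\{0\}.\label{eq:same}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Classical case.} Let $n(\omega)$ be the common value of the two sums at $\omega\in\Omega$. For $\omega\in w_i$, let $n_i(\omega)$ be the position of $i$ among those indices $j$ on its side of the equation for which $\omega\in w_j$. On each side, these positions run once through $1,\dots,n(\omega)$. Choose $p$ large enough for there to be an injection $\kappa\colon\Lambda\times\{1,\dots,r\}\to\Z_p$. Put
\[
w_i(\chi)=\bigl\{(\lambda,\theta)\in w_i\bigm|\chi(\theta)=\kappa(\lambda,n_i(\lambda,\theta))\bigr\}.
\]
This depends continuously on $\chi$. Each point of $w_i$ lies in $w_i(\chi+g)$ for exactly one $g$, so the sum in \eqref{eq:orbit} is $w_i$. Both sums in \eqref{eq:same} are the indicator of
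\[
\bigl\{(\lambda,\theta)\bigm|\chi(\theta)=\kappa(\lambda,k)\text{ for some }k\le n(\lambda,\theta)\bigr\}.
\]
Since $\kappa$ is injective, this event has at most one point in each section. So it and its subevents belong to $\X\cup\{0\}$.

\emph{Quantum case.} Form the external direct sums $E=\bigoplus_{i\le m}w_iH$ and $E'=\bigoplus_{i>m}w_iH$. Let $L\colon E\to H$ and $L'\colon E'\to H$ add the components. By hypothesis $LL^*=L'L'^*$, and taking traces gives $\dim E=\dim E'$. The isometry $L^*v\mapsto L'^*v$ therefore extends to an isometry of $E$ onto $E'$. Identify the two spaces by it, so that $L=L'$. Thus $E$ has two orthogonal decompositions,
\[
E=\bigoplus_{i\le m}E_i=\bigoplus_{i>m}E_i,
\]
and $L$ maps each $E_i$ isometrically onto $w_iH$.

Choose $V\supseteq LE$ so large that, for each $i$, every projection with the same compression to $V$ as $w_i$ lies in $N_i$. Choose a prime $p\ge\|L\|^2$, and put $Q=(pI-L^*L)/(p-1)$. Then $Q\ge0$, and $\langle Qe,e'\rangle=\langle e,e'\rangle$ whenever $e$ and $e'$ lie in the same $E_i$.

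Let $(\delta_g)$ be the standard basis of $\R^p$, and define $\xi_\chi\in L^2(\Theta;\R^p)$ by $\xi_\chi(\theta)=\delta_{\chi(\theta)}-p^{-1}\sum_g\delta_g$. Then
\begin{equation}\label{eq:xi}
\|\xi_\chi\|^2=1-\frac1p,\qquad
\langle\xi_\chi,\xi_{\chi+g}\rangle=-\frac1p\ \ (g\ne0),\qquad
\sum_g\xi_{\chi+g}=0.
\end{equation}
Because $H$ is infinite-dimensional, there is a linear isometry $J$ of $E\otimes L^2(\Theta;\R^p)$ into $V^\perp$. Define $L_\chi\colon E\to H$ by
\[
L_\chi e=p^{-1/2}Le+J\bigl(Q^{1/2}e\otimes\xi_\chi\bigr),
\]
so that
\begin{equation}\label{eq:gram}
\langle L_\chi e,L_{\chi'}e'\rangle=p^{-1}\langle Le,Le'\rangle+\langle Qe,e'\rangle\langle\xi_\chi,\xi_{\chi'}\rangle .
\end{equation}
Taking $\chi'=\chi$ shows that $L_\chi$ is an isometry. Put $w_i(\chi)=L_\chi E_i$. This is continuous in $\chi$, and both sums in \eqref{eq:same} equal $L_\chi E$.

If $e,e'\in E_i$ and $\chi'=\chi+g$ with $g\ne0$, then \eqref{eq:gram} vanishes. So the $p$ subspaces $w_i(\chi+g)$ are mutually orthogonal. Their sum contains $w_iH$, because $\sum_gL_{\chi+g}e=p^{1/2}Le$ by \eqref{eq:xi}. It is contained in $w_iH\oplus V^\perp$. It therefore has the same compression to $V$ as $w_i$, which proves \eqref{eq:orbit}.
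\end{proof}

\begin{lemma}\label{lem:cancel}
Let $\zeta$ be continuous and PD consistent, and let $a\ne b$. No nonempty finite sum of members of $D_a$ equals a sum of members of $D_b$. Here repetitions are allowed, and in the quantum case the summands are of finite rank.
\end{lemma}

\begin{proof}
Suppose that $\sum_{i\le m}w_i=\sum_{i>m}w_i$ is such an equation. Apply lemma \ref{lem:sample} with $N_i=D_a$ for $i\le m$ and $N_i=D_b$ for $i>m$. Let $\phi(\chi)$ list the numbers $\mu(w_i(\chi))$ and the distances $d(w_i(\chi),D_c)$, for all $i$ and all $c\in A$. Take $\chi$ from lemma \ref{lem:fair}.

Fix $i$. The $p$ elements $w_i(\chi+g)$ have equal $\mu$-values and a nonzero sum, so they are all e-states. They are equidistant from each $D_c$, so by \eqref{eq:cont} they have the same choice set. By \eqref{eq:orbit} they partition a member of $N_i$. PD consistency therefore gives $w_i(\chi)\in N_i$.

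By \eqref{eq:same}, one e-state now has a partition into members of $D_a$ and a partition into members of $D_b$. This contradicts PD consistency.
\end{proof}

\subsection{Cancellation yields a separating valuation}

\begin{lemma}\label{lem:separate}
Let $\zeta$ be continuous and PD consistent, and let $a\ne b$. There is a nonzero valuation $U$ such that $U\ge0$ on $D_a$ and $U\le0$ on $D_b$.
\end{lemma}

\begin{proof}
The \emph{cone} of a set will mean the set of its nonempty finite combinations with positive coefficients.

\emph{Classical case.} Work in the space of simple functions, with the essential supremum norm. The cones of $D_a$ and $D_b$ are disjoint. For, a common point would give a positive solution of a finite homogeneous linear system with integer coefficients. There would then be a positive integer solution, contrary to lemma \ref{lem:cancel}.

Fix $x\in D_a$, and divide $\Theta$ into $n$ sets $B_k$ of equal measure. For large $n$, $x[B_k,z]\in D_a$ for every $k$ and every $z\in\X\cup\{0\}$. Summing over $k$ shows that $(n-1)x+z$ is in the cone of $D_a$. The convex hull of $\X\cup\{0\}$ contains every simple $f$ with $0\le f\le1/|\Lambda|$, since all subevents of each $\{\lambda\}\times\Theta$ are available. So the cone of $D_a$ has an interior point. By the Hahn--Banach theorem, some nonzero bounded linear functional $W$ is nonnegative on $D_a$ and nonpositive on $D_b$.

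By the decomposition theorem of \citet{YH}, $W=U+S$, where $U$ is a valuation and $S$ is concentrated on events of arbitrarily small $\mu$-measure. Thus there are sets $B'_j\subseteq\Theta$, with $\nu(B'_j)\to0$, such that $S$ vanishes on every event disjoint from $\Lambda\times B'_j$. Let $x\in D_a$, $y\in D_b$ and $z\in\X\cup\{0\}$. Evaluating $W$ at $x[B'_j,z]$ and $y[B'_j,z]$ and passing to the limit gives
\[
U(x)+S(z)\ge0\ge U(y)+S(z).
\]
The case $z=0$ gives the required signs. If $U$ were zero, then $S$ would vanish on $\X$, which spans the simple functions, and $W$ would be zero.

\emph{Quantum case.} Fix $V$. Consider the operators $0\le F\le I$ on $V$ such that every projection with compression $F$ lies in $D_a$. Let $O_a(V)$ be the interior of this set among the self-adjoint operators on $V$, and define $O_b(V)$ likewise.

The cones of $O_a(V)$ and $O_b(V)$ are disjoint. If they met, openness would let us make the coefficients rational by slightly adjusting one of the operators. Clearing denominators would give
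\[
\sum_{i=1}^{m}F_i=\sum_{j=1}^{m'}F'_j=\Sigma,\qquad F_i\in O_a(V),\quad F'_j\in O_b(V).
\]
By symmetry, suppose that $m\ge m'$. Take $r=m-m'+1$ mutually orthogonal copies $V_1,\dots,V_r$ of $V$ in $V^\perp$. The projections $P^\pm(F_i,V_k)$, over all $i$, $k$ and both signs, lie in $D_a$. Their sum is block diagonal, equal to $2r\Sigma$ on $V$ and to $2(mI-\Sigma)$ on each $V_k$. The projections $P^\pm(F'_j,V_k)$ lie in $D_b$, and their sum has the same form with $m'$ in place of $m$. Add $\sum_{l\ne k}\Pi_{V_l}$ to each $P^\pm(F'_1,V_k)$. The results are projections with unchanged compressions to $V$, so they remain in $D_b$. The second sum increases by $2(r-1)I$ on each $V_k$, and now equals the first. This contradicts lemma \ref{lem:cancel}.

Finite-rank projections are dense in $\X$, hence in the open sets $D_a$ and $D_b$. Let $x\in D_a$ have finite rank. There are $V_x\supseteq xH$ and $0<t_x<1$ such that $D_a$ contains every projection whose compression to $V_x$ is within $2t_x$ of $x$ in norm. Consequently
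\begin{equation}\label{eq:robust}
(1-t)x+tF\in O_a(V)\quad\text{if }V\supseteq V_x,\ 0<t\le t_x,\text{ and }0<F<I\text{ on }V.
\end{equation}
Here $0<F<I$ means that $F$ and $I-F$ are positive definite. The analogous statement holds for $b$.

Fix finite-rank $x_0\in D_a$ and $y_0\in D_b$, and let $t=\min\{t_{x_0},t_{y_0}\}$. For every $V\supseteq V_{x_0}+V_{y_0}$, the two cones are nonempty and disjoint. So there is a self-adjoint $u_V$ on $V$, of trace norm $1$, whose valuation $U_V$ is nonnegative on $O_a(V)$ and nonpositive on $O_b(V)$. Let $F_+$ and $F_-$ be the positive and negative spectral projections of $u_V$. By \eqref{eq:robust} and a limit,
\[
(1-t)U_V(x_0)+tU_V(F_-)\ge0\ge(1-t)U_V(y_0)+tU_V(F_+).
\]
Since $U_V(F_+-F_-)=1$, it follows that $U_V(x_0-y_0)\ge t/(1-t)$.

The trace-class operators are the dual of the compact operators. So, as $V$ increases, the net $(u_V)$ has a cluster point for the pairing with compact operators. Let $U$ be its valuation. Then $U(x_0-y_0)>0$, so $U\ne0$. For any finite-rank $x\in D_a$, letting $t\to0$ in \eqref{eq:robust} gives $U_V(x)\ge0$ for all large $V$, so $U(x)\ge0$. By density, $U\ge0$ on $D_a$. In the same way, $U\le0$ on $D_b$.
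\end{proof}

\subsection{Completion of the proof}

\begin{lemma}\label{lem:strict}
Suppose that every $D_a$ is open, and that $U_{ab}=-U_{ba}$ are nonzero valuations with $U_{ab}\ge0$ on $D_a$. Let $P_a$ be the set of e-states at which $U_{ab}>0$ for all $b\ne a$. Then $D_a\subseteq P_a$, and the closure of $P_a$ in $\X$ is the set of e-states at which $U_{ab}\ge0$ for all $b\ne a$.
\end{lemma}

\begin{proof}
Let $x\in D_a$ and $z\in\X$. For small $t>0$, lemma \ref{lem:mix} shows that $(1-t)x+tz$ is a limit of members of $D_a$. Hence $(1-t)U_{ab}(x)+tU_{ab}(z)\ge0$. If $U_{ab}(x)=0$, it follows that $U_{ab}\ge0$ throughout $\X$. Then $U_{ab}$ vanishes on $D_b$, and the same argument at a point of $D_b$ gives $U_{ab}\le0$ throughout $\X$. But a valuation that vanishes on $\X$ is zero. So $D_a\subseteq P_a$.

Suppose that $x$ satisfies the weak inequalities, and take $y\in D_a$. Then $(1-t)x+ty$ satisfies the strict ones. By lemma \ref{lem:mix}, letting $t\to0$, $x$ is in the closure of $P_a$. The reverse inclusion holds by continuity of valuations.
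\end{proof}

\begin{proof}[Proof of theorem \ref{thm:pair}]
Let $\zeta$ be continuous and PD consistent. For each unordered pair, take $U_{ab}=-U_{ba}$ from lemma \ref{lem:separate}. By \eqref{eq:cont}, $U_{ba}\ge0$ wherever $b$ is chosen, so $P_a\subseteq D_a$. Lemma \ref{lem:strict} gives $P_a=D_a$, and with \eqref{eq:cont} it gives \eqref{eq:pair}.

Conversely, assume \eqref{eq:pair}. Each alternative is chosen on a closed set, so each $D_a$ is open. Also $P_a\subseteq D_a$. Lemma \ref{lem:strict} gives $P_a=D_a$ and \eqref{eq:cont}.

To prove PD consistency, let $x_1,\dots,x_m$ partition $x$, with $\zeta(x_i)=B$ for all $i$. By additivity, $B\subseteq\zeta(x)$. Let $c\notin B$ and $y\in D_c$. Every alternative outside $B$ is excluded at $x_1$ by a strict inequality. For small $t>0$, these inequalities persist near $f=(1-t)x_1+ty$. By lemma \ref{lem:mix}, some $b\in B$ is therefore chosen at e-states arbitrarily near $f$, so $U_{bc}(f)\ge0$. Since $U_{bc}(y)<0$, it follows that $U_{bc}(x_1)>0$. Hence $U_{bc}(x)>0$, and $c\notin\zeta(x)$.
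\end{proof}

\begin{corollary}\label{cor:two}
Let $\X$ be divisible, let $A=\{a,b\}$, and let $\zeta$ satisfy \eqref{eq:standing}. Then $\zeta$ is continuous and PD consistent if, and only if, there are $\kappa>0$ and positive valuations $\pi_a,\pi_b$, equal to $1$ at the root, such that
\[
a\in\zeta(x)\iff\pi_a(x)\ge\kappa\pi_b(x),\qquad
b\in\zeta(x)\iff\pi_a(x)\le\kappa\pi_b(x).
\]
The valuation $\pi_a-\kappa\pi_b$ is unique up to a positive factor.
\end{corollary}

\begin{proof}
The valuation $U_{ab}$ takes both signs, so its positive and negative parts can be normalized to give $\pi_a$ and $\pi_b$. The converse is contained in theorem \ref{thm:pair}. If linearly independent valuations $U$ and $U'$ both represented $\zeta$, apply lemma \ref{lem:realize} to $T=(U,U')$. The first coordinate takes both signs on the open convex set $K$, so $K$ contains a point $(0,s)$ with $s\ne0$. There would then be an e-state that is a tie for $U$ but not for $U'$.
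\end{proof}

\section{Representability by subjective conditional expected utility}\label{sec:sceu}

\subsection{MD consistency characterizes SCEU rationality}

Call distinct alternatives $a$ and $b$ \emph{adjacent} if $\zeta(x)=\{a,b\}$ for some $x$. This defines a graph on $A$.

\begin{theorem}\label{thm:sceu}
Let $\X$ be divisible, let $A$ be finite, and let the plan $\zeta$ satisfy \eqref{eq:standing}.
\begin{enumerate}
\item[(i)] $\zeta$ is SCEU rational if, and only if, it is continuous and MD consistent.
\item[(ii)] In \textup{(i)}, MD can be replaced by SD if $|A|=3$, or if every set of two or three alternatives is the choice set at some e-state.
\item[(iii)] In \textup{(i)}, MD can be replaced by PD if $|A|=2$, or more generally if the adjacency graph has no cycle.
\end{enumerate}
\end{theorem}

Part (iii) covers, for instance, any number of ordered grades among which only neighbors are ever tied.

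By lemma \ref{lem:easy}, only sufficiency needs proof, and by theorem \ref{thm:pair} we may assume \eqref{eq:pair}. What remains is to rescale the comparisons so that they become differences of utilities. Lemma \ref{lem:calib} shows that it is enough to do this for adjacent pairs. Lemmas \ref{lem:MD} and \ref{lem:SD} do it under MD and SD consistency respectively.

Choose $T$ as in lemma \ref{lem:realize} so that $U_{ab}=\ell_{ab}\circ T$ for linear forms $\ell_{ab}$ on $\R^n$. For example, its coordinates can be a basis of the span of the $U_{ab}$. Because $M_+$ spans $M$, the open convex cone $K$ is nonempty, and $T(\X)\subseteq\overline K$. Put
\[
Z(k)=\{a\mid\forall b\ne a\ \ \ell_{ab}(k)\ge0\},\qquad
G_a=\{k\in K\mid\forall b\ne a\ \ \ell_{ab}(k)>0\}.
\]
Then $\zeta(x)=Z(Tx)$. Note that $Z(k')\subseteq Z(k)$ for all $k'$ near $k$. By lemma \ref{lem:realize}, $Z$ is nonempty on $K$, and hence on $\overline K$. By lemma \ref{lem:strict}, each open set $G_a$ contains a point $k_a$. If $k\in\overline K$ and $a\in Z(k)$, then $k+\epsilon k_a\in G_a$ for every $\epsilon>0$. Thus
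\begin{equation}\label{eq:cell}
\{k\in\overline K\mid a\in Z(k)\}=\overline{G_a}.
\end{equation}

Alternatives $a$ and $b$ are adjacent exactly when $Z(w_{ab})=\{a,b\}$ for some $w_{ab}\in K$. One direction is lemma \ref{lem:realize}. For the other, let $\zeta(x)=\{a,b\}$. The intersection of $K$ with a small ball about $Tx$ is connected. It is covered by the closed sets $\overline{G_a}$ and $\overline{G_b}$ and meets both, so it contains a point of both.

Fix such a point $w_{ab}=w_{ba}$ for each adjacent pair. Then $\ell_{ab}(w_{ab})=0$, and
\begin{equation}\label{eq:wall}
a\in Z(k)\iff\ell_{ab}(k)\ge0\qquad\text{for }k\text{ near }w_{ab}.
\end{equation}
Indeed, strict inequality excludes $b$ and leaves only $a$, and the case of equality follows by taking limits.

A \emph{calibration} consists of linear forms $v_a$ on $\R^n$ and numbers $\alpha_{ab}=\alpha_{ba}>0$ such that
\begin{equation}\label{eq:calib}
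v_a-v_b=\alpha_{ab}\ell_{ab}\qquad\text{for all adjacent }a,b.
\end{equation}
Given the numbers, such forms exist exactly when $\sum_{(a,b)\in\Gamma}\alpha_{ab}\ell_{ab}=0$ for every simple directed cycle $\Gamma$ of the adjacency graph of length at least three.

\begin{lemma}\label{lem:calib}
If there is a calibration, then $\zeta$ is SCEU rational.
\end{lemma}

\begin{proof}
Call a point of $K$ \emph{generic} if no $\ell_{ce}$ vanishes there. At generic points, $Z$ is a singleton determined by the signs of these forms. Let $k\in G_a$ be generic, and let $b\ne a$. Choose a generic $k'\in G_b$ so that the segment from $k$ to $k'$ meets no intersection of two distinct hyperplanes $\ker\ell_{ce}$.

Suppose that the choice changes from $c$ to $e$ as the segment passes through $w$. Only two sign patterns occur at generic points near $w$, so \eqref{eq:cell} gives $Z(w)=\{c,e\}$. Thus $c$ and $e$ are adjacent. The form $\ell_{ce}$ is positive just before $w$ and is zero at $w$, so it is positive at $k$. Hence $v_c(k)>v_e(k)$. Combining these inequalities along the segment gives $v_a(k)>v_b(k)$.

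Generic points are dense in $G_a$. So, for every $k\in\overline K$, each member of $Z(k)$ maximizes $c\mapsto v_c(k)$. Conversely, let $a$ be a maximizer at $k$, and take $k_a\in G_a$ generic. Then $a$ is the only maximizer at $k+\epsilon k_a$, so $Z(k+\epsilon k_a)=\{a\}$. Letting $\epsilon\to0$ gives $a\in Z(k)$. Therefore \eqref{eq:sceu} holds with $U_a=v_a\circ T$.
\end{proof}

\begin{lemma}\label{lem:MD}
If $\zeta$ is MD consistent, then there is a calibration.
\end{lemma}

\begin{proof}
Suppose not. Then the linear space of solutions $(\alpha_{ab})$ of the cycle equations has no strictly positive member. By Stiemke's theorem of the alternative, its orthogonal complement has a nonzero, nonnegative member $(\eta_{ab})$. That is, there are vectors $k_\Gamma\in\R^n$, one for each simple directed cycle of length at least three, such that
\[
\eta_{ab}=\eta_{ba}=\ell_{ab}(g_{ab}-g_{ba}),\qquad\text{where }g_{ab}=\sum_{\Gamma\ni(a,b)}k_\Gamma .
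\]
The reverse of a cycle is a cycle, so adding the same vector to every $k_\Gamma$ leaves $\eta$ unchanged. We may therefore assume that every $k_\Gamma$ lies in $K$.

For each adjacent pair, introduce also the two-step cycle $\Gamma=\{(a,b),(b,a)\}$, with $k_\Gamma=Nw_{ab}-(g_{ab}+g_{ba})/2$. This lies in $K$ for large $N$. The sum of $k_\Gamma$ over all cycles containing $(a,b)$ is now
\[
f_{ab}=Nw_{ab}+(g_{ab}-g_{ba})/2,\qquad\text{and}\qquad\ell_{ab}(f_{ab})=\eta_{ab}/2.
\]
For large $N$, condition \eqref{eq:wall} applies to $f_{ab}/N$. Thus $a\in Z(f_{ab})$ for every ordered adjacent pair, and $b\notin Z(f_{ab})$ for at least one.

By lemma \ref{lem:realize}, there are exclusive e-states $z_\Gamma$ with $Tz_\Gamma=\gamma k_\Gamma$. Put $x_{ab}=\sum_{\Gamma\ni(a,b)}z_\Gamma$, so that $\zeta(x_{ab})=Z(f_{ab})$. A simple cycle through $c$ leaves it once and enters it once. So $\langle x_{cb}\rangle_b$ and $\langle x_{ac}\rangle_a$ are exclusive lists, and each sums to the total of $z_\Gamma$ over the cycles through $c$. The triples $(x_{ab},a,b)$ therefore form an exchange that violates \eqref{eq:MD}.
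\end{proof}

The next proof uses a theorem of \citet{Klee}: if three compact convex sets have a convex union and meet pairwise, then they have a common point. Its last step follows the use of a diversity axiom by \citet{GS}.

\begin{lemma}\label{lem:SD}
Suppose that $\zeta$ is SD consistent, that all pairs are adjacent, and that every three-element subset of $A$ equals $Z(k)$ for some $k\in\overline K$. Then there is a calibration.
\end{lemma}

\begin{proof}
Let $Z(k)=\{a,b,c\}$. For small $\epsilon$, the convex hull of $k+\epsilon w_{ab}$, $k+\epsilon w_{bc}$ and $k+\epsilon w_{ca}$ lies in $K$, and no other alternative is chosen on it. The three closed convex subsets where $a$, $b$ and $c$ are chosen cover it and meet pairwise. So $Z(w)=\{a,b,c\}$ for some $w\in K$.

The forms $\ell_{ab},\ell_{bc},\ell_{ca}$ vanish at $w$. They cannot all be positive at any vector $h$, or else $Z(w+\epsilon h)$ would be empty for small $\epsilon$. By Gordan's theorem of the alternative, they satisfy a nontrivial linear relation with nonnegative coefficients.

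No such relation has a zero coefficient. Otherwise, after relabeling, $\ell_{ac}$ would be a positive multiple of $\ell_{ab}$. As in \eqref{eq:wall}, $a$ would then be chosen at every point near $w$ where $\ell_{ab}\ge0$, including $w-\epsilon w_{ab}$. Apply lemma \ref{lem:realize} to $\epsilon w_{ab}$ and $w-\epsilon w_{ab}$. Alternative $a$ is chosen at both of the resulting e-states, while $c$ is chosen at their sum but not at the first. This contradicts \eqref{eq:SD}.

It follows that any two of the three forms are linearly independent. Otherwise all three would be proportional, and two of them would have opposite signs, giving a nonnegative relation with a zero coefficient.

Fix $o\in A$. For distinct $a,b\ne o$, there is now a unique $r_{ab}>0$ such that $\ell_{ab}$ is a positive multiple of $\ell_{ao}-r_{ab}\ell_{bo}$. Moreover $r_{ba}=1/r_{ab}$.

For distinct $a,b,c\ne o$, the forms $\ell_{ao},\ell_{bo},\ell_{co}$ are linearly independent. If they were not, then $\ell_{co}$, $\ell_{ca}$ and $\ell_{cb}$ would all vanish at a point $w\in K$ with $Z(w)=\{o,a,b\}$. Then $Z(w+\epsilon k_c)$ would be empty for small $\epsilon$. Since $\ell_{ab},\ell_{bc},\ell_{ca}$ are dependent, their determinant in this basis vanishes, which says that $r_{ab}r_{bc}r_{ca}=1$.

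Hence there are $s_a>0$ with $r_{ab}=s_b/s_a$. The forms $v_o=0$ and $v_a=s_a\ell_{ao}$ give a calibration.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:sceu}]
By lemma \ref{lem:calib}, it suffices to find a calibration. For (i), use lemma \ref{lem:MD}. For (iii), there are no cycle equations, so take every $\alpha_{ab}=1$. For (ii), lemma \ref{lem:SD} applies directly if all pairs and triples are choice sets. If $|A|=3$, then either (iii) applies or all pairs are adjacent. In the latter case lemma \ref{lem:SD} applies, because $Z(0)=A$.
\end{proof}

\subsection{The bounds on the number of alternatives are sharp}

Let $\X$ be any divisible structure, and let $r_1,r_2,r_3$ partition its root. Put $Tf=(\mu(r_ifr_i))_{i\le3}$. Then $K$ is the open positive orthant of $\R^3$, and $Tx\ne0$ for every e-state. The next two plans are defined by $\zeta(x)=Z(Tx)$.

\begin{example}\label{ex:three}
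Let $A=\{a,b,c\}$, $\ell_{ab}(k)=\ell_{ac}(k)=k_1-k_2-k_3$, and $\ell_{bc}(k)=k_2-k_3$. The agent first decides whether to take $a$, and otherwise compares $b$ with $c$.
\end{example}

\begin{claim}
The plan of example \ref{ex:three} is continuous and PD consistent, but is not SCEU rational.
\end{claim}

\begin{proof}
Choice sets are nonempty and \eqref{eq:standing} holds, so theorem \ref{thm:pair} applies. But $Z(3,2,1)=\{a,b\}$, $Z(3,1,2)=\{a,c\}$, and $Z(6,3,3)=A$. By lemma \ref{lem:realize}, SD consistency fails.
\end{proof}

\begin{example}\label{ex:four}
Let $A=\{o,1,2,3\}$, with numerical indices taken modulo $3$. Put $h_i(k)=k_i-\frac25(k_1+k_2+k_3)$, and let $\ell_{io}=h_i$ and $\ell_{i,i+1}=h_i-2h_{i+1}$.\footnote{This is a version of the familiar twisted, non-regular subdivision of a triangle. See \citet{DRS}.}
\end{example}

\begin{claim}
The plan of example \ref{ex:four} is continuous and SD consistent, but is not SCEU rational.
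\end{claim}

\begin{proof}
At every e-state $\sum_ih_i<0$, so by symmetry suppose that $h_3<0$. Then $3$ is not chosen. Alternative $o$ is chosen iff $h_1,h_2\le0$. Alternative $1$ is chosen iff $h_1\ge\max\{0,2h_2\}$. Alternative $2$ is chosen iff $2h_2\ge\max\{0,h_1\}$. Thus choice sets are nonempty. Condition \eqref{eq:standing} holds, and theorem \ref{thm:pair} gives continuity.

The same description shows that, if $a$ is chosen and $\ell_{ab}=0$, then $b$ is chosen. Now suppose that $a$ is chosen at every part of a partition of $x$. Then $a\in\zeta(x)$. If another alternative $b$ is in $\zeta(x)$, then $U_{ab}$ vanishes at $x$, and hence at every part. So $b$ is chosen at every part. This is SD consistency.

Since $Z(4,3,3)=\{o,1\}$ and $Z(44,42,14)=\{1,2\}$, symmetry shows that all pairs are adjacent. A calibration would have $v_i-v_o=s_ih_i$ with $s_i>0$. The forms $h_i$ are independent, so \eqref{eq:calib} would require $s_{i+1}=2s_i$ for every $i$, which is impossible. By lemma \ref{lem:MD}, the plan is not MD consistent.
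\end{proof}

\subsection{Divisibility and continuity cannot be dropped}

\begin{example}\label{ex:finite}
Let the e-states be the nonempty subsets of $\{0,1,2,3,4\}$. Choose $b$ at a set that contains $0$ but includes neither $\{1,2\}$ nor $\{3,4\}$. Choose $a$ at every other set.
\end{example}

\begin{example}\label{ex:dim}
Let the e-states be the nonzero subspaces of a Hilbert space of finite dimension at least $2$. Take two small, disjoint, closed balls in the space of lines, such that no two lines in their union are orthogonal. Choose $b$ in their interiors, both $a$ and $b$ on their boundaries, and $a$ at every other e-state.
\end{example}

\begin{claim}
The plans of examples \ref{ex:finite} and \ref{ex:dim} are continuous and MD consistent, but are not SCEU rational.
\end{claim}

\begin{proof}
Continuity is immediate. Take an exchange with $a_i\in\zeta(x_i)$ for all $i$, and delete the triples with $a_i=b_i$. In neither example is $b$ chosen at two exclusive e-states. So, if anything remains, there is exactly one triple $(y,b,a)$, and the e-states of the other triples partition $y$. In example \ref{ex:finite} this is impossible, since $a$ is not chosen at the part containing $0$. In example \ref{ex:dim}, $y$ is a line, its partition is trivial, and \eqref{eq:MD} holds.

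In example \ref{ex:finite}, $a$ is chosen at $\{0,1,2\}$ and $\{0,3,4\}$, while $b$ is chosen at $\{0,1,3\}$ and $\{0,2,4\}$. The two pairs of indicators have the same sum, which rules out \eqref{eq:sceu}. In example \ref{ex:dim}, $D_b$ is disconnected, whereas the lines on which a self-adjoint form is positive make up a connected set.
\end{proof}

Example \ref{ex:finite} also yields a discontinuous counterexample on an atomless algebra of events. Take five distinct ultrafilters, labeled $0,\dots,4$. At an event, apply the rule of the example to the set of labels of the ultrafilters containing it, choosing $a$ if there are none. The same arguments show that this plan is MD consistent and not SCEU rational.

\section{Concluding remarks}\label{sec:remarks}

\subsection{Antecedent theories of choice from a fixed set of alternatives}

The closest antecedents are the results for trees of \citet{GP} and \citet{BG}. Several other theories derive linear decision rules from a consistency condition, but their domains are linear from the outset. \citet{GO} take the agent's probability assessments to be observed. In \citet{Young}, \citet{Myerson}, \citet{GS} and \citet{Pivato}, ballots or cases can be replicated, and any two collections of them can be added. Condition \eqref{eq:SD} is the analogue of Young's consistency axiom, and \eqref{eq:pair} is the analogue of Pivato's balance rules. E-states cannot be replicated, and they can be added only when they are exclusive. Lemmas \ref{lem:sample} and \ref{lem:cancel} overcome that difference, and are the main new step here.

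Once theorem \ref{thm:pair} is available, the geometry is of the kind studied by Green and Osband. Lemma \ref{lem:calib} is a version of a standard criterion for lifting a polyhedral complex to a convex function; compare \citet{Aurenhammer}. What lemma \ref{lem:MD} adds is that every failure of this criterion is witnessed by an exchange among actual e-states, with no numerical weights.

\subsection{Antecedent theories that begin with orderings or numbers}

Cancellation conditions go back to \citet{KPS}. On atomless algebras, \citet{Villegas} and \citet{Bolker} obtain measures without assuming cancellation, but they begin with an ordering of all events. \citet{HO} characterize Bayesian updating when the posterior beliefs themselves are observed. A plan supplies only a classification of e-states into finitely many groups.

PD consistency is also the finite form of the condition under which \citet{Cave} and \citet{Bacharach} extended the agreement theorem beyond Bayesian agents. By corollary \ref{cor:two}, a continuous two-alternative plan that satisfies it on all non-null events of an atomless probability space is nevertheless Bayesian.

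In Hilbert space, \citet{Gleason} begins with numerical, additive probabilities. \citet{Busch} obtains a short proof by assuming additivity on all operators between $0$ and $I$. Those operators appear here only as limits and compressions of e-states, and no choices are assumed at them. \citet{Mutangadura} and \citet{LS} begin with a likelihood ordering of subspaces, and the general characterization in the latter assumes cancellation. \citet{DLV} begin with an ordering of quantum lotteries that satisfies a mixture-independence axiom. Corollary \ref{cor:two} needs none of these primitives. It does need continuity and infinite dimension, so it does not subsume Gleason's theorem.

\subsection{Finite evidential structures}

A finite e-structure $\F$ sits inside the divisible structure \eqref{eq:classical}, through $F\mapsto F\times\Theta$. This gives a criterion for the plans that Borhani and Green study.

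\begin{corollary}
A single-valued plan from a finite e-structure $\F$ onto $A$ is SCEU rational if, and only if, it extends to a continuous, MD-consistent plan on the divisible structure over $\F$. Here MD can be replaced by SD if $|A|=3$, and by PD if $|A|=2$.
\end{corollary}

\begin{proof}
SCEU rationality on $\F$ amounts to the existence of numbers $q_a(\lambda)$ such that the choice at $F$ uniquely maximizes $\sum_{\lambda\in F}q_a(\lambda)$. Given such numbers, the densities $u_a(\lambda,\theta)=q_a(\lambda)$ define an extension to which lemma \ref{lem:easy} applies. Given an extension, apply theorem \ref{thm:sceu} and put $q_a(\lambda)=U_a(\{\lambda\}\times\Theta)$.
\end{proof}

So a non-Bayesian plan with two or three alternatives may obey the sure-thing principle on a finite structure. But it cannot be extended continuously, in keeping with the strict form of that principle, to evidence that includes an atomless signal.

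\subsection{What is left open}

Divisibility is sufficient for the results, and no claim is made that it is necessary. Three cases are not settled here: infinite sets of alternatives, the projections of other von Neumann algebras, and finite-dimensional Hilbert spaces under a richness condition that would exclude example \ref{ex:dim}.

\end{document}
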